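# CAN ONE WORD ACCOUNT FOR THE PREFIX-TRIGGER SEPARATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The prefix-trigger theorem of Anonymous (2026) gives $3d$-state predictors for which a teacher, an adaptive learner, and a passive sampler need $1$, $d$, and $\Theta(2^d\log(1/\delta))$ observations. This note derives the theorem from one equivalence. A $2d$-state counter answers each correct prefix of a secret with the next bit, so evidence identifies the secret if and only if it contains one particular word. All three costs become the cost of asking that word, and one exact formula replaces the two passive estimates. A short simulation recovers the theorem for the original binary family, with the original bounds.

## 1 INTRODUCTION

A lock with a $d$-bit combination stays silent after a wrong start and announces the next bit after a correct one. Its last bit can be heard in only one way: by entering the first $d-1$ bits. Call that word the *key*. Someone who knows the combination enters the key at once. Someone who listens is led to it. Someone who types at random must stumble on it.

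This is enough to prove the main result of Anonymous (2026, Theorem 3.2), referred to below as the *source*. The source's predictors report only whether a query is a prefix of the secret. Many different sets of queries then identify a target, so its passive upper and lower bounds concern different events. Reporting the next bit leaves a single event:

$$\boxed{\text{the evidence identifies the secret}\iff\text{the evidence contains the key.}}$$

The contributions are:

- **One criterion.** This equivalence gives the upper and lower bounds in all three models and determines the passive cost exactly.
- **One counter.** An integer with $2d$ possible values replaces a $3d$-state machine with four kinds of state.
- **No loss of strength.** The new readout uses three output symbols, but the theorem for the source's binary predictors follows from it.

## 2 Related Work

The closest work, and the only earlier proof of the theorem that I know, is Appendix A.4 of the source. I retain its deployment distribution, its distance calculation, and its ideas of bit-by-bit search, flipping the last bit, and choosing a poorly sampled target. The counter's transition graph is a quotient of its graph, and both are variants of the combination locks of Moore (1956). Teaching and query complexity are classical (Goldman & Kearns, 1995; Angluin, 1988; Hegedűs, 1995). Next-symbol feedback along a hidden path appears, in noisy form, in Rege (2026). Goldar et al. (2026) separate adaptive from non-adaptive tomography through stagewise prefix recovery and under-sampled prefixes. The active lower bound below is Cantor's diagonal argument; Alon et al. (2023) study other query versions of it. What is added here is the choice of machine and readout that reduces the theorem to one event. The proofs invoke no result from these papers.

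## 3 Theory: Three Costs of One Word

The definitions follow the source. A *predictor* is a deterministic finite automaton whose output is a function of its final state. An *endpoint channel* is a set $\mathcal X$ of words on which that output may be observed. At block horizon $k$, the deployment input consists of $k$ independent uniform $d$-bit blocks. For a nonempty finite set $\mathcal K$ of horizons, put

$$d_{\mathcal K}(h,g)=\max_{k\in\mathcal K}\ \Pr_{x\sim\{0,1\}^{kd}}[h(x)\ne g(x)].$$

Fix a class $\mathcal H$ and a target $f\in\mathcal H$. The *version space* of $S\subseteq\mathcal X$ consists of the members of $\mathcal H$ that agree with $f$ on $S$. Its *radius* is their largest distance from $f$, and its *diameter* is their largest pairwise distance. Say that $S$ *identifies* $f$ if the version space is $\{f\}$. The three costs are:

- $\mathrm{LGID}_\epsilon(f)$, the least $|S|$ giving radius at most $\epsilon$.
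- $\mathrm{AQ}_\epsilon$, the least worst-case number of queries with which a deterministic adaptive learner reaches diameter at most $\epsilon$.
- $\mathrm{EAC}_{\epsilon,\delta}$, the least $m$ for which some distribution $\mu$ on $\mathcal X$, chosen before the target, has the following property. For every target, $m$ independent draws from $\mu$ give radius at most $\epsilon$ with probability at least $1-\delta$.

### 3.1 THE SEPARATION

**What does each kind of evidence cost?** Write

$$D_{d,k}=2\big[(1-2^{-d})^k-(1-2^{1-d})^k\big],\qquad D_{d,\mathcal K}=\max_{k\in\mathcal K}D_{d,k},$$

and let $N_\delta(p)$ be the waiting time, at confidence $1-\delta$, for an event of probability $p$:

$$N_\delta(p)=\min\{m:(1-p)^m\le\delta\}=\left\lceil\frac{\log(1/\delta)}{-\log(1-p)}\right\rceil .$$

For $p,\delta\in(0,1/2]$, the inequalities $p\le-\log(1-p)\le2p$ give $N_\delta(p)=\Theta(p^{-1}\log(1/\delta))$, with absolute constants.

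**Theorem 3.1** (Prefix-trigger separation, exact form). *For every $d\ge2$ there are $2d$-state predictors $G_s$, $s\in\{0,1\}^d$, on binary inputs, and one endpoint channel, with the following properties. For every nonempty finite $\mathcal K$, any two of the predictors are at distance $D_{d,\mathcal K}$. For all $\epsilon\ge0$ and $0<\delta\le1/2$,*

$$\Big(\max_s\mathrm{LGID}_\epsilon(G_s),\ \mathrm{AQ}_\epsilon,\ \mathrm{EAC}_{\epsilon,\delta}\Big)=\begin{cases}(0,0,0),&D_{d,\mathcal K}\le\epsilon,\\[2pt] \big(1,\ d,\ N_\delta(2^{1-d})\big),&D_{d,\mathcal K}>\epsilon.\end{cases}$$

Since $N_\delta(2^{1-d})=\Theta(2^d\log(1/\delta))$, this contains the source's Theorem 3.2. Unreachable states can be added if exactly $3d$ are wanted. The proof is in Appendix A.1.

### 3.2 THE BINARY FAMILY

**Does the conclusion survive with two output symbols?** The source's predictors satisfy

$$B_s(x)=\begin{cases}\mathbf 1\{x\text{ is a prefix of }s\},&1\le|x|\le d,\\ \mathbf 1\{\text{some block of }x\text{ equals }s\},&|x|=kd,\ k\ge1,\end{cases}\tag{1}$$

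and its channel consists of all words of length $1,\dots,d$. No other values of $B_s$ affect the distances or costs.

**Corollary 3.2** (Binary outputs). *Condition (1) can be met with $2d$ states. For any family satisfying (1), observed through this channel, the distances and costs are those of Theorem 3.1, with the passive cost in the case $D_{d,\mathcal K}>\epsilon$ replaced by*

$$N_\delta(2^{1-d})\le\mathrm{EAC}_{\epsilon,\delta}\le N_\delta(2^{-d}).$$

These are exactly the two passive bounds obtained in the source. The proof is in Appendix A.2.

## 4 Discussion

The original proof is already elementary, so the gain lies in having fewer objects and fewer separate arguments. Table 1 lists the changes. The source's unimodality calculation is not counted as a saving, because the separation itself does not need it.

| Step | Source | This note |
|---|---|---|
| Machine | Four kinds of state; first block treated separately | One counter; all blocks treated alike |
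| Identifying evidence | One sufficient condition and a different necessary one | One equivalence |
| Active lower bound | General decision-tree and packing proposition | Diagonalize to avoid the key |
| Passive cost | Separate upper and lower arguments | One exact failure probability |

Table 1: The two proofs of the separation.

The third output symbol is necessary for a single-key criterion. Suppose that a class with binary answers and at least three targets had one. A key separates its target from all others, so two targets cannot share a key: together with a third target, they would need three different answers. The keys of all targets other than $f$ would then identify $f$ without including its key, a contradiction. Accordingly, the binary family needs the short extra step of Corollary 3.2, and its passive cost is determined here only up to a constant factor, as in the source.

## 5 Conclusion

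When correct prefixes reveal the next bit, identification depends on one word. Naming it takes one observation, finding and asking it takes $d$, and waiting for it takes $N_\delta(2^{1-d})$.

## AI USE STATEMENT

This note, including its proofs, was written by an AI system.

## REPRODUCIBILITY STATEMENT

Appendix A proves both results in full. Nothing depends on computation or experiment.

## A Proofs

### A.1 THE SEPARATION

*Proof of Theorem 3.1.*

**Construction.** The state of $G_s$ is an integer $q\in\{1-d,\dots,d\}$, initially $0$. State $d$ is absorbing. In any other state, reading the bit $a$ adds $1$ to $q$, and also subtracts $d$ if $q\ge0$ and $a\ne s_{q+1}$. The output is $\bot$ for $q\le0$ and $s_{q+1}$ for $q>0$, with the convention $s_{d+1}=1$. The channel consists of all words of length $1,\dots,d-1$.

From state $0$, a word $x$ with $|x|\le d$ leads to $|x|$ if it is a prefix of $s$, and to $|x|-d$ otherwise. Indeed, after the first mismatch, every remaining bit of $x$ is read in a negative state. On the channel, therefore,

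$$G_s(x)=\begin{cases}s_{|x|+1},&x\text{ is a prefix of }s,\\ \bot,&\text{otherwise.}\end{cases}\tag{2}$$

A full block leads from $0$ to $d$ if it equals $s$, and back to $0$ otherwise. Hence a deployment input has output $1$ if some block equals $s$, and $\bot$ otherwise.

**Distance.** Let $s\ne t$. Among $k$ uniform blocks, $s$ is absent with probability $(1-2^{-d})^k$, and both $s$ and $t$ are absent with probability $(1-2^{1-d})^k$. The predictors disagree when exactly one of them is absent, which has probability $D_{d,k}$. Thus every pair is at distance $D_{d,\mathcal K}$.

If $D_{d,\mathcal K}\le\epsilon$, all three costs are zero. Otherwise, radius at most $\epsilon$ and diameter at most $\epsilon$ both mean that the target is identified. Assume this case from now on.

**The key.** Put $\kappa(s)=s_1\cdots s_{d-1}$. Then

$$S\text{ identifies }G_s\iff\kappa(s)\in S.\tag{3}$$

By (2), the answer to $\kappa(s)$ confirms the first $d-1$ bits and reveals the last. Conversely, flipping $s_d$ changes no other answer.

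**Teacher.** By (3), the smallest identifying set is $\{\kappa(s)\}$, of size $1$.

**Active learner.** The query $1$ has answer $\bot$ exactly when $s_1=0$, so it reveals $s_1$. For $i=1,\dots,d-1$, the query $s_1\cdots s_i$ then reveals $s_{i+1}$. So $d$ queries suffice.

Conversely, run any learner and choose $s$ as it proceeds. At its $i$-th query $x$, for $i\le d-1$, set $s_i=1-x_i$ if $|x|\ge i$, and $s_i=0$ otherwise. By (2), the answer is $\bot$ in the first case and depends only on $s_1,\dots,s_i$ in the second. It therefore stays correct however $s$ is completed. This query differs from the key in bit $i$ or is too short to be the key. So the first $d-1$ queries miss the key, and by (3) the learner needs at least $d$.

**Passive sampler.** By (3), $m$ draws from $\mu$ fail on target $s$ with probability exactly $(1-\mu(\kappa(s)))^m$. There are $2^{d-1}$ keys, so the lightest has mass at most $2^{1-d}$, with equality when $\mu$ is uniform on them. The optimal worst-case failure probability is therefore $(1-2^{1-d})^m$, and $\mathrm{EAC}_{\epsilon,\delta}=N_\delta(2^{1-d})$. □

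### A.2 THE BINARY FAMILY

*Proof of Corollary 3.2.* The same counter with output $\mathbf 1\{q>0\}$ satisfies (1). On deployment inputs, $B_s$ is $G_s$ with $\bot$ renamed $0$. The distances and the zero-cost case are thus unchanged, and in the remaining case the task is again identification.

One query to $G_s$ answers any query $x$ to $B_s$:

$$B_s(x)=\begin{cases}\mathbf 1\{G_s(x)\ne\bot\},&|x|<d,\\ \mathbf 1\{G_s(x_1\cdots x_{d-1})=x_d\},&|x|=d.\end{cases}$$

Truncating queries to at most $d-1$ bits therefore turns any teacher, learner, or sampler for $B$ into one for $G$ that is at least as successful and costs no more. All three lower bounds follow from Theorem 3.1.

For the upper bounds, the single query $s$ identifies $B_s$. The recursion $s_i=B_s(s_1\cdots s_{i-1}1)$ finds $s$ in $d$ queries. Finally, $m$ uniform draws from $\{0,1\}^d$ miss $s$ with probability $(1-2^{-d})^m$, so $N_\delta(2^{-d})$ draws suffice. □
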